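\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{times,amsmath,amssymb,amsthm,algorithm}
\usepackage[noend]{algpseudocode}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}

\newcommand{\E}{\mathbb{E}}
\newcommand{\eps}{\varepsilon}
\newcommand{\piref}{\pi_{\mathrm{ref}}}
\newcommand{\cM}{\mathcal{M}}
\newcommand{\KL}{\mathrm{KL}}
\newcommand{\TV}{\mathrm{TV}}
\newcommand{\err}{\mathrm{err}}

\title{Monotone Model-based Reinforcement Learning\\ with Minimax Sample Complexity}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
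Luo et al.\ (2019) proved that a model-based meta-algorithm improves monotonically to a local maximum of the expected reward. They later observed that the conditions of the theorem cannot hold before the true model has been identified. Subsequent work recovered local convergence for deterministic dynamics, without monotonicity. This paper proves both conclusions without the original conditions and determines their sample complexity. In our meta-algorithm, each model proposes a policy and bets on the proposal, and the resulting wealth is carried across policy updates. Monotone improvement holds in every environment, even if all the models are wrong. Given $N$ models of which one is accurate, the algorithm reaches, with probability $1-p$, a policy that no policy within $\chi^2$-divergence $\delta$ improves by more than $\eps$, using
\[
O\Big(\frac{\delta}{\eps^2}\Big(\log N+\frac1\eps\log\frac1p\Big)\Big)
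\]
episodes when $p\le\eps\le\delta$. The bound does not depend on the state space, the action space or the policy class. For $\eps\lesssim\delta\le1$ and $N\ge1/\eps$ we prove a lower bound that matches it up to a constant factor, and we show that the second term is the price of monotonicity. We also determine the rates for KL neighborhoods, up to constants in the exponent.
\end{abstract}

\section{Introduction}

Model-based reinforcement learning (RL) improves a policy by planning in an estimated model of the dynamics. Guarantees of global optimality require structure such as a small eluder dimension or witness rank \citep{osband,sun}, which even one-layer neural networks lack \citep{dong}. For general non-linear models it is therefore natural to ask for two local properties. Can we ensure that no update makes the policy worse? Can we at the same time reach a local maximum, and how many samples does this take?

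\citet[Theorem 3.1]{luo} gave a conditional answer. Their meta-algorithm maximizes a lower bound on the value jointly over the policy and the model. It improves monotonically to a local maximum if the true dynamics lie in the model class and there is a discrepancy bound that (R1) is valid near the current policy, (R2) vanishes at the true model, and (R3) is an expectation of a known function of the observed trajectories. The finite-sample version uses $\widetilde O(m/\eps^3)$ trajectories, where $m$ counts the parameters of both the policy and the model. In a note added in February 2021, the authors explain that (R1)--(R3) are incompatible unless the data already identify the true model.

The closest later result is that of \citet{dong}. Their algorithm ViOlin converges to approximate second-order stationary points, with a sample complexity governed by the model class alone. In RL it requires deterministic dynamics, realizability and smoothness, and it has no monotonicity guarantee. Its local regret bound corresponds to $\widetilde O(\mathcal R\eps^{-8})$ samples for a class of sequential complexity $\mathcal R$; they make this conversion explicit for bandits.

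The main contribution of this paper is a version of the theorem of Luo et al.\ that needs none of (R1)--(R3) and has the optimal sample complexity. We use a discrepancy $D_\alpha$ that compares two \emph{policies} rather than two models. Each model $M$ looks for a policy $\pi$ whose predicted gain over the current policy $\piref$,
\begin{equation}\label{eq:intro}
V^{\pi,M}-V^{\piref,M}-2D_\alpha^M(\pi,\piref),
\end{equation}
is large, and it bets on this gain using the episodes of $\piref$. A bet cannot win on average unless the real value increases. The policy is updated whenever the total wealth of the models has grown by a fixed factor. We obtain the following results.

\begin{itemize}
\item \textbf{Monotone improvement to a local maximum} (Theorem~\ref{thm:main}). With high probability the value never decreases, whatever the true dynamics are. If some model is approximately correct, all but a bounded number of episodes use an approximate local maximum. Dynamics may be stochastic and the policy class is arbitrary.
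\item \textbf{An additive and optimal rate} (Theorem~\ref{thm:minimax}). Since wealth is never reset, the complexity of the model class is paid once and not at each of the $1/\eps$ updates. For $\chi^2$ neighborhoods of constant radius, the leading terms are $\eps^{-2}\log N+\eps^{-3}\log(1/p)$, and both are necessary. Without monotonicity the second term disappears (Proposition~\ref{prop:free}).
\item \textbf{The original neighborhood.} For the KL-based closeness measure of Luo et al., the conclusion of their theorem is attainable, but it costs a factor $\exp(\Theta(\delta^2/\eps^2))$, which no monotone learner can avoid.
\item \textbf{Second-order stationary points} (Corollary~\ref{cor:sosp}). For $N$ models and smooth policies, we reach the solution concept of Dong et al.\ in $\widetilde O(\eps^{-2}\log N+\eps^{-4})$ episodes in place of $\widetilde O(\eps^{-8}\log N)$, monotonically and under stochastic dynamics.
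\end{itemize}

Testing a single new policy by betting on importance-weighted rewards is due to \citet{kmr}, and the wealth update is the multiplicative update of online learning \citep{cms}. What is new is the use of one wealth process for the whole sequence of updates, the resulting additive bound, and the matching lower bound. Our results are statistical: the algorithm plans once in every model at every update.

\section{Notations and Preliminaries}

The state and action spaces are standard Borel. The reward $r(s,a)\in[0,1]$, the discount $\gamma\in(0,1)$ and the initial distribution are known. A model $M$ is a transition kernel, and $M^\star$ is the true one. We are given a countable class $\cM$ of models, which need not contain $M^\star$, a class $\Pi$ of policies, and an initial policy $\pi_0\in\Pi$. Continuous model classes are handled by discretization in Section~\ref{sec:models}.

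An \emph{episode} is a trajectory $\tau=(S_0,A_0,\dots,S_H,A_H)$, where $H$ is independent of the states and actions and $\Pr[H=h]=(1-\gamma)\gamma^h$. Let $P^{\pi,M}$ be its law under $\pi$ and $M$, and let $R(\tau)=r(S_H,A_H)$. The normalized value is
\[
V^{\pi,M}=\E_{P^{\pi,M}}[R]=(1-\gamma)\,\E\sum_{t\ge0}\gamma^t r(S_t,A_t)\in[0,1].
\]
We drop the superscript $M$ when $M=M^\star$. For two policies $\pi,\piref$, taking densities with respect to a common dominating kernel, let
\[
w(\tau)=\prod_{t=0}^H\frac{\pi(A_t\mid S_t)}{\piref(A_t\mid S_t)}.
\]
This function does not depend on the model. For every $M$, the measure $w\cdot P^{\piref,M}$ is the restriction of $P^{\pi,M}$ to the episodes in which all denominators are positive. The rest of $P^{\pi,M}$ is singular to $P^{\piref,M}$.

Let $\kappa(s)=\KL(\pi(\cdot\mid s)\,\|\,\piref(\cdot\mid s))$. We consider three closeness measures:
\[
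d_\chi(\pi,\piref)=\chi^2(P^\pi\|P^{\piref}),\qquad
d_q(\pi,\piref)=\E_{P^\pi}\sum_{t=0}^H\kappa(S_t)^q\quad(q=1,\tfrac12).
\]
They depend on $M^\star$, so the learner cannot evaluate them. By the chain rule, $d_1=\KL(P^\pi\|P^{\piref})$. The measure $(1-\gamma)d_{1/2}$ is $d^{\mathrm{KL}}$ of \citet{luo}. If $\chi^2(\pi(\cdot\mid s)\|\piref(\cdot\mid s))\le c\le(1-\gamma)/2$ at every state, then $d_\chi\le\E(1+c)^{H+1}-1\le2c/(1-\gamma)$. Thus $d_\chi$-balls contain the usual state-wise trust regions.

\begin{definition}[{following \citealp[Definition G.1]{luo}}]
A policy $\bar\pi\in\Pi$ is a \emph{$(\delta,\eps)$-local maximum} for $d$ if $V^\pi\le V^{\bar\pi}+\eps$ for every $\pi\in\Pi$ with $d(\pi,\bar\pi)\le\delta$.
\end{definition}

A \emph{learner} executes policies $\pi^{(0)}=\pi_0,\pi^{(1)},\ldots$ from $\Pi$ for one episode each, choosing $\pi^{(t)}$ from the first $t$ episodes and its own randomness. A run is \emph{monotone} if $V^{\pi^{(0)}}\le V^{\pi^{(1)}}\le\cdots$. Throughout, $p\in(0,1)$ is the failure probability and logarithms are natural.

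\section{Algorithmic Framework}\label{sec:framework}

A \emph{proposal} at a reference policy $\piref$ is a pair $(\pi,B)$, where $\pi\in\Pi$ and $B$ is a measurable function from episodes to $(0,2]$, called the \emph{bet}. The proposal $(\piref,1)$ is called \emph{abstaining}. We attach to each model a fixed rule that maps $\piref$ to a proposal, and we impose two requirements with parameters $\eta,g>0$.

The first requirement says that a bet can be favorable only if its policy is an improvement. For every model and every $\piref$,
\begin{equation}\label{C1}\tag{C1}
\E_{P^{\piref}}[B]>1\quad\Longrightarrow\quad V^\pi\ge V^{\piref}+\eta .
\end{equation}
The second concerns a single model $M^\circ\in\cM$, unknown to the learner. For every $\piref$,
\begin{equation}\label{C2}\tag{C2}
M^\circ\text{ abstains, or its bet satisfies }\ \E_{P^{\piref}}[1/B]\le e^{-g}.
\end{equation}
In Section~\ref{sec:design} we construct rules that satisfy \eqref{C1} in every environment, and for which an accurate model satisfies \eqref{C2} and abstains only at approximate local maxima.

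\begin{algorithm}[h]
\caption{Meta-Algorithm for Monotone Model-based RL}\label{alg:meta}
\begin{algorithmic}[1]
\State \textbf{Inputs:} initial policy $\pi_0$, probability distribution $\mu>0$ on $\cM$, threshold $\Gamma>1$.
\State $W(M)\gets\mu(M)$ for all $M\in\cM$.
\For{$k=0,1,2,\dots$}
\State Let $(\pi_k^M,B_k^M)$ be the proposal of each $M$ at $\pi_k$, and let $Z_k=\sum_MW(M)$.
\Repeat
\State Execute $\pi_k$ for one episode $\tau$, and set $W(M)\gets W(M)\,B_k^M(\tau)$ for all $M$.
\Until{$\sum_MW(M)\ge\Gamma Z_k$}
\State Draw $M$ with probability proportional to $W(M)$, and set $\pi_{k+1}=\pi_k^M$.
\EndFor
\end{algorithmic}
\end{algorithm}

We call $W(M)$ the wealth of $M$. The stopping rule for an iteration has two effects. It makes a harmful update unlikely, because models with harmful proposals do not gain wealth on average. It also caps the total wealth, and hence the time during which $M^\circ$ can keep winning.

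\begin{theorem}\label{thm:meta}
Assume \eqref{C1}. Let $K=\lfloor1/\eta\rfloor+1$ and $\Gamma=2K/p$. With probability at least $1-p$, Algorithm~\ref{alg:meta} makes fewer than $K$ updates, and each of them satisfies $V^{\pi_{k+1}}\ge V^{\pi_k}+\eta$. If $M^\circ$ satisfies \eqref{C2}, then with probability at least $1-p$ this holds and, in addition, $M^\circ$ abstains in all but at most
\begin{equation}\label{eq:meta}
\frac1g\Big(\log\frac{2}{p\,\mu(M^\circ)}+K\log\frac{4K}{p}\Big)
\end{equation}
episodes of the entire run.
\end{theorem}

\begin{proof}
Condition on the history at the start of iteration $k$. Call $M$ \emph{unsound} if $V^{\pi_k^M}<V^{\pi_k}+\eta$, and let $U_j$ be the total wealth of the unsound models after $j$ episodes of this iteration. By \eqref{C1}, $(U_j)$ is a nonnegative supermartingale, and $U_0\le Z_k$. Let $\sigma\le\infty$ be the length of the iteration. The probability that the iteration ends and an unsound model is drawn is
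\[
\E\Big[\mathbf 1_{\sigma<\infty}\frac{U_\sigma}{Z_{k+1}}\Big]\le\frac{\E[\mathbf 1_{\sigma<\infty}U_\sigma]}{\Gamma Z_k}\le\frac1\Gamma ,
\]
by optional stopping. So with probability at least $1-K/\Gamma=1-p/2$, no unsound model is drawn in iterations $0,\dots,K-1$. Values lie in $[0,1]$ and $K\eta>1$, so on this event iteration $K-1$ is never completed. This proves the first claim.

Since bets are at most $2$, the total wealth during iteration $k$ is at most $2\Gamma Z_k$. As $Z_0=1$, on the event above the total wealth never exceeds $(2\Gamma)^K$.

Let $W_t$ be the wealth after $t$ episodes of the whole run, and let $n_t$ be the number of these episodes in which $M^\circ$ did not abstain. By \eqref{C2},
\[
Y_t=e^{gn_t}\,\mu(M^\circ)/W_t(M^\circ)
\]
is a nonnegative supermartingale with $Y_0=1$. By Ville's inequality (Lemma~\ref{lem:standard}), $\sup_tY_t<2/p$ with probability at least $1-p/2$. On the intersection of the two events, for every $t$,
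\[
e^{gn_t}\le\frac{2\,W_t(M^\circ)}{p\,\mu(M^\circ)}\le\frac{2\,(2\Gamma)^K}{p\,\mu(M^\circ)} .
\]
Taking logarithms gives \eqref{eq:meta}.
\end{proof}

Restarting the wealth at each update would multiply $\log(1/\mu(M^\circ))$ by $K$. The bound \eqref{eq:meta} adds the two.

\begin{remark}[The original conditions are a special case]
Suppose $M^\star\in\cM$, $|\cM|=N$, and (R1)--(R3) hold for a known $d$. That is, $V^\pi\ge V^{\pi,M}-\E_{P^{\piref}}f(M,\pi,\tau)$ whenever $d(\pi,\piref)\le\delta$, and the expectation is zero for $M=M^\star$. Let $\eps\le1$, $b\ge2+\sup|f|$ and $\lambda=\eps/(8b^2)$. Let $M$ propose a policy in the $\delta$-ball with $V^{\pi,M}>V^{\piref,M}+\eps$, if one exists, with the bet
\[
B=1+\lambda x,\qquad x=V^{\pi,M}-f(M,\pi,\tau)-R(\tau)-\eps/4 .
\]
Then \eqref{C1} holds with $\eta=\eps/4$. For $M^\star$ we have $\E[1/B]\le1-\lambda\E x+2\lambda^2b^2\le1-\lambda\eps/2$, so \eqref{C2} holds with $g=\eps^2/(16b^2)$. Thus, even under the original conditions, Theorem~\ref{thm:meta} gives the additive rate $\widetilde O(b^2(\eps^{-2}\log N+\eps^{-3}))$.
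\end{remark}

\section{Discrepancy Bounds Design}\label{sec:design}

We now design rules that meet \eqref{C1} and \eqref{C2}. Section~\ref{sec:clip} proves the main theorem, and the remaining subsections apply it. Proofs not given here are in Appendix~\ref{app:design}.

\subsection{A clipped discrepancy between policies}\label{sec:clip}

Fix $\alpha\in(0,1/2]$. For distributions $P,Q$ with densities $x,y$, let
\[
D_\alpha(P,Q)=\int\min\Big\{\alpha\frac{(x-y)^2}{y},\ |x-y|\Big\},
\]
where the integrand is $x$ when $y=0$. This is a $\chi^2$-divergence where the likelihood ratio is below $1+1/\alpha$, and an $L^1$ distance elsewhere. Write $D_\alpha^M(\pi,\piref)=D_\alpha(P^{\pi,M},P^{\piref,M})$. With $\varphi(w)=\min\{\alpha(w-1)^2,|w-1|\}$,
\begin{equation}\label{eq:D}
D^M_\alpha(\pi,\piref)=\E_{P^{\piref,M}}[\varphi(w)]+\big(1-\E_{P^{\piref,M}}[w]\big).
\end{equation}
The last term is the singular mass. Let $G^M_\alpha(\pi,\piref)$ denote the predicted gain \eqref{eq:intro}, and let
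\[
u(\tau)=\min\{\alpha(w(\tau)-1),\,1\}\in[-\tfrac12,1].
\]

\begin{lemma}\label{lem:bet}
For every model $M$ and all policies $\pi,\piref$, with expectations under $P^{\piref,M}$,
\[
\E[1+uR]\le1+\alpha\,(V^{\pi,M}-V^{\piref,M}),\qquad
\E\Big[\frac1{1+uR}\Big]\le1-\alpha\,G_\alpha^M(\pi,\piref).
\]
\end{lemma}

\begin{proof}
Since $R\in[0,1]$, we have $V^{\pi,M}-(1-\E w)\le\E[wR]\le V^{\pi,M}$. Put $z=\alpha(w-1)$. The first inequality follows from $uR\le zR$. For the second, we claim that
\[
\frac{uR}{1+uR}\ge zR-2\min\{z^2,|z|\}=zR-2\alpha\varphi(w).
\]
If $z\le1$, then $u=z$ and $zR-zR/(1+zR)=z^2R^2/(1+zR)\le2z^2$. If $z>1$, the left side is nonnegative and the right side is negative. Taking expectations,
\[
1-\E\frac1{1+uR}\ge\alpha\big(V^{\pi,M}-V^{\piref,M}-(1-\E w)-2\E\varphi(w)\big)\ge\alpha G^M_\alpha(\pi,\piref).\qedhere
\]
\end{proof}

\paragraph{The proposal rule.} Fix $\eps\in(0,1]$. If some $\pi\in\Pi$ has $G^M_\alpha(\pi,\piref)\ge3\eps/4$, then $M$ proposes one such policy, with the bet
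\begin{equation}\label{eq:bet}
B(\tau)=\frac{1+u(\tau)R(\tau)}{1+\alpha\eps/4}.
\end{equation}
Otherwise $M$ abstains. Choosing the policy requires planning in $M$ and no real samples. The bet depends on $M$ only through the policy it proposes. We measure the error of a model by
\[
\err_\alpha(M)=\sup_{\pi,\piref\in\Pi}\big|G^M_\alpha(\pi,\piref)-G^{M^\star}_\alpha(\pi,\piref)\big| .
\]

\begin{theorem}[Main theorem]\label{thm:main}
Run Algorithm~\ref{alg:meta} with this rule and $\Gamma=2(\lfloor4/\eps\rfloor+1)/p$. For arbitrary $M^\star$, $\cM$ and $\Pi$, the run is monotone with probability at least $1-p$. If $M^\circ\in\cM$ has $\err_\alpha(M^\circ)\le\eps/4$, then with probability at least $1-p$ the run is monotone and
\begin{equation}\label{eq:stable}
V^\pi\le V^{\pi^{(t)}}+2D_\alpha(\pi,\pi^{(t)})+\eps\qquad\text{for all }\pi\in\Pi
\end{equation}
holds for all but at most
\begin{equation}\label{eq:main}
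\frac{4}{\alpha\eps}\Big(\log\frac2{p\,\mu(M^\circ)}+\frac5\eps\log\frac{20}{p\,\eps}\Big)
\end{equation}
episodes $t$. On this event the policy changes at most $4/\eps$ times, and the final policy satisfies \eqref{eq:stable}.
\end{theorem}

\begin{proof}
We apply Lemma~\ref{lem:bet} in the true model. If $\E B>1$, its first inequality gives $V^\pi>V^{\piref}+\eps/4$. So \eqref{C1} holds with $\eta=\eps/4$, and $K\le5/\eps$.

If $M^\circ$ proposes $\pi$, then $G^{M^\star}_\alpha(\pi,\piref)\ge\eps/2$. The second inequality gives
\begin{equation}\label{eq:power}
\E[1/B]\le(1+\alpha\eps/4)(1-\alpha\eps/2)\le e^{-\alpha\eps/4},
\end{equation}
so \eqref{C2} holds with $g=\alpha\eps/4$. If $M^\circ$ abstains, then $G_\alpha^{M^\star}(\pi,\piref)<\eps$ for all $\pi\in\Pi$, which is \eqref{eq:stable}. Now apply Theorem~\ref{thm:meta}. The final policy is executed infinitely often, so it satisfies \eqref{eq:stable}.
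\end{proof}

\subsection{From the discrepancy to local maxima}

Inequality \eqref{eq:stable} compares $\pi^{(t)}$ with every policy, at a price that grows with the distance. It yields local optimality for all three closeness measures.

\begin{proposition}\label{prop:close}
For all $\pi,\piref$ and $\alpha\in(0,1/2]$,
\[
D_\alpha(\pi,\piref)\le\min\Big\{\alpha\,d_\chi(\pi,\piref),\ \ \frac{2\,d_1(\pi,\piref)}{\log(1/\alpha)},\ \ \frac{6\,d_{1/2}(\pi,\piref)}{\sqrt{\log(1/\alpha)}}\Big\}.
\]
\end{proposition}

\begin{corollary}\label{cor:local}
Let $\delta>0$ and $\eps\in(0,1]$. Let $1/\alpha$ be the larger of $2$ and
\[
4\delta/\eps\ \ \text{for }d_\chi,\qquad e^{8\delta/\eps}\ \ \text{for }d_1,\qquad e^{(24\delta/\eps)^2}\ \ \text{for }d_{1/2}.
\]
Suppose $|\cM|\le N$ and some model has $\err_\alpha\le\eps/8$. Run the algorithm of Theorem~\ref{thm:main} with uniform $\mu$ and accuracy $\eps/2$. With probability at least $1-p$, the run is monotone and all but
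\[
O\Big(\frac1{\alpha\eps}\Big(\log N+\frac1\eps\log\frac{2}{p\eps}\Big)\Big)
\]
episodes use a $(\delta,\eps)$-local maximum.
\end{corollary}

\begin{proof}
By Proposition~\ref{prop:close}, $2D_\alpha\le\eps/2$ on the $\delta$-ball.
\end{proof}

\subsection{Misspecified and parameterized models}\label{sec:models}

The error $\err_\alpha$ vanishes at $M^\star$. It is also small for approximate models, including deterministic ones whose trajectory laws are singular to the true law.

\begin{proposition}\label{prop:err}
\leavevmode
\begin{enumerate}
\item[(a)] For every $M$ and $\alpha$, $\err_\alpha(M)\le10\sup_{\pi\in\Pi}\TV(P^{\pi,M},P^{\pi,M^\star})$.
\item[(b)] Let $\{M_\phi:\phi\in\mathbb R^m,\ \|\phi\|\le1\}$ be a class of deterministic models on a normed state space that contains $M^\star$. Suppose that for some $\Lambda\ge2$ and all arguments and $\pi\in\Pi$,
\begin{gather*}
\|M_\phi(s,a)-M_{\phi'}(s',a)\|\le\Lambda(\|s-s'\|+\|\phi-\phi'\|),\\
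|r(s,a)-r(s',a)|\le\Lambda\|s-s'\|,\qquad \TV(\pi(\cdot\mid s),\pi(\cdot\mid s'))\le\Lambda\|s-s'\|.
\end{gather*}
Then a subclass of size $N$, which does not depend on $M^\star$, contains a model with $\err_\alpha\le\eps/4$, where
$\log N=O\big(\frac{m\log\Lambda}{1-\gamma}\log\frac1{\alpha\eps}\big)$.
\end{enumerate}
\end{proposition}

By (a), misspecification in total variation is not amplified by $1/\alpha$. Part (b) covers Lipschitz neural network dynamics with Gaussian policies of fixed covariance and Lipschitz mean. Only the parameters of the model are counted.

\subsection{Exact and second-order local maxima}

Letting the accuracy tend to zero recovers the asymptotic conclusion of \citet[Theorem 3.1]{luo}, with a larger set of competitors.

\begin{corollary}\label{cor:limit}
Suppose $\{P^\pi:\pi\in\Pi\}$ is compact in total variation. Suppose that for every $\alpha,\eps$ we are given a finite set of models, one of which has $\err_\alpha\le\eps/4$. Then there is a learner for which, with probability at least $1-p$, the run is monotone and $V^{\pi^{(t)}}\to V^{\bar\pi}$ for some $\bar\pi\in\Pi$ such that
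\[
V^\pi\le V^{\bar\pi}\quad\text{for all $\pi\in\Pi$ with }P^\pi\ll P^{\bar\pi}.
\]
In particular, $\bar\pi$ is a $(\delta,0)$-local maximum for every $\delta$ and each of $d_\chi,d_1,d_{1/2}$.
\end{corollary}

If the laws $P^\pi$ are mutually absolutely continuous, the limit is a global maximum in $\Pi$. No rate is claimed for this, so it is consistent with the hardness results of \citet{dong}.

Next, let $\Pi=\{\pi_\theta\}$ be indexed by a Euclidean space of any dimension, with positive densities that are continuously differentiable in $\theta$. Assume that $V(\theta)=V^{\pi_\theta}$ has $\Lambda$-Lipschitz gradient and Hessian, and that
\begin{equation}\label{eq:score}
\E_{P^{\pi_\theta}}\Big\langle v,\sum_{t=0}^H\nabla_\theta\log\pi_\theta(A_t\mid S_t)\Big\rangle^4\le\Lambda^4\qquad\text{for all $\theta$ and all unit vectors $v$.}
\end{equation}

\begin{corollary}\label{cor:sosp}
Under these assumptions, let $M^\star\in\cM$, $|\cM|\le N$ and $\eps\in(0,1]$. There is a learner for which, with probability at least $1-p$, the run is monotone and all but $O(\eps^{-2}\log N+\eps^{-4}\log\frac2{p\eps})$ episodes use a parameter with
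\[
\|\nabla V(\theta)\|\le C\eps,\qquad\lambda_{\max}(\nabla^2V(\theta))\le C\sqrt\eps .
\]
Here $C$ depends only on $\Lambda$.
\end{corollary}

\section{Sample Complexity Bounds}\label{sec:minimax}

We now show that Corollary~\ref{cor:local} is optimal. An \emph{instance} consists of the known quantities, including $\cM$, $\Pi$ and $\pi_0$. Fix $\gamma$ and a closeness measure. Let $n_{\mathrm{mono}}$ be the least $n$ such that every instance with $|\cM|\le N$ admits a learner with the following property: for every $M^\star\in\cM$, with probability at least $1-p$, the sequence $\pi^{(0)},\dots,\pi^{(n)}$ is monotone and contains a $(\delta,\eps)$-local maximum. Define $n_{\mathrm{free}}$ in the same way without monotonicity.

As in \citet{luo} and \citet{dong}, the learner only has to reach a local maximum once. Our upper bounds control the total number of episodes spent elsewhere, which is stronger.

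\begin{theorem}\label{thm:minimax}
Let $\gamma\in[1/2,1)$, $320\eps\le\delta\le1$, $N\ge1/\eps$ and $p\le\eps$. Put
\[
T=\frac1\eps\Big(\log N+\frac1\eps\log\frac1p\Big).
\]
There are universal constants $c,C>0$ such that
\begin{align*}
c\,(\delta/\eps)\,T&\le n_{\mathrm{mono}}\le C\,(\delta/\eps)\,T&&\text{for }d_\chi,\\
c\,e^{c\delta/\eps}\,T&\le n_{\mathrm{mono}}\le C\,e^{C\delta/\eps}\,T&&\text{for }d_1,\\
c\,e^{c\delta^2/\eps^2}\,T&\le n_{\mathrm{mono}}\le C\,e^{C\delta^2/\eps^2}\,T&&\text{for }d_{1/2}.
\end{align*}
The lower bounds hold for all $p\le1/16$. So do the upper bounds, with $\log\frac1{p\eps}$ in place of $\log\frac1p$.
\end{theorem}

The lower bounds come from two constructions, given in Appendix~\ref{app:minimax}. The first is a chain of $\Theta(1/\eps)$ improvements, any of which may be the point at which the chain turns harmful. The second hides one improving policy among $N$.

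\begin{proposition}\label{prop:lower}
Let $\gamma\in[1/2,1)$, $\eps\le1/40$, $p\le1/16$, $\alpha\in(0,1/2]$ and $L=\lfloor1/(40\eps)\rfloor$. Suppose $\delta$ is at least
\begin{equation}\label{eq:radii}
\frac1{L\alpha}\ \ \text{for }d_\chi,\qquad\frac{2\log(1/\alpha)}L\ \ \text{for }d_1,\qquad\frac{4\sqrt{\log(1/\alpha)}}L\ \ \text{for }d_{1/2}.
\end{equation}
\begin{enumerate}
\item[(a)] If $N\ge L+1$, then $n_{\mathrm{mono}}\ge L^2\log(1/p)/(13\alpha)$. This holds even if each step is allowed to lose up to $\eps$ in value.
\item[(b)] If $N\ge(L/\alpha)^4$, then $n_{\mathrm{mono}}\ge n_{\mathrm{free}}\ge L\log N/(4\alpha)$.
\end{enumerate}
\end{proposition}

\begin{proof}[Proof of Theorem~\ref{thm:minimax}]
The upper bounds are Corollary~\ref{cor:local}. For the lower bounds, note that $1/(80\eps)\le L\le1/(40\eps)$, so $L\delta\ge4$. Choose $\alpha$ so that $\delta$ equals the relevant quantity in \eqref{eq:radii}. Then $1/\alpha$ is $L\delta$, $e^{L\delta/2}$ or $e^{(L\delta/4)^2}$, and in each case $\alpha\le1/2$. If $N\ge(L/\alpha)^4$, average the two bounds of Proposition~\ref{prop:lower}.

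Otherwise $\log N\le4\log(L/\alpha)$. For $d_\chi$ this is $O(L)$, so part (a) alone gives the claim. For the other two measures it is $O(L\alpha^{-1/2})$, so part (a) gives $n_{\mathrm{mono}}=\Omega\big(\alpha^{-1/2}L(\log N+L\log(1/p))\big)$, which suffices.
\end{proof}

The term of order $\delta\eps^{-3}$ is due entirely to monotonicity.

\begin{proposition}\label{prop:free}
For $d_\chi$, in the range of Theorem~\ref{thm:minimax} with any $p\le1/16$, we have $n_{\mathrm{free}}=O(\delta\eps^{-2}\log(N/p))$. If moreover $N\ge\max\{\eps^{-8},1/p\}$, then $n_{\mathrm{free}}=\Theta(\delta\eps^{-2}\log N)$.
\end{proposition}

Thus, for $p\le\eps$ and $N\ge\eps^{-8}$, monotonicity costs only a constant factor once $\log N\ge\eps^{-1}\log(1/p)$. For a rich model class, safety of the updates is essentially free.

\section{Additional Related Work}

Lower-bound maximization with monotone improvement goes back to \citet{kakade} and \citet{trpo}. On the model-based side, \citet{zhang} bounds the improvement between iterates up to additive error terms, under a density-ratio condition, and proves Bayesian regret bounds in terms of the eluder dimension. \citet{ross} analyze iterative model fitting with a given exploration distribution. Our guarantees need neither a density-ratio condition nor an exploration distribution. The sequential complexity used by \citet{dong} can be dimension-free for norm-bounded networks, so our comparison with their rate concerns finite and finitely parameterized classes.

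Hill climbing with sequential tests, where every move is an improvement with high probability, is the idea of PALO \citep{greiner}. It tests the neighbors of each iterate directly. \citet{thomas} accept a policy when an off-policy confidence bound certifies it. \citet{kmr} do so by betting, and \eqref{eq:bet} is a clipped variant of their gated-deployment bet. Anytime-valid acceptance tests have recently been applied to self-improving agents \citep{pace}, and \citet{qiao} give nearly matching bounds for selecting from a fixed policy library under a risk constraint. We are not aware of an earlier bound, for a whole sequence of monotone updates, that is additive in the number of updates and the complexity of the model class.

Several of our tools are standard. Abstaining experts are due to \citet{freund}, truncated importance weights are analyzed by \citet{ionides}, and \citet{metelli} penalize policy updates by a R\'enyi divergence. The exponential rates for KL neighborhoods parallel the sample size of importance sampling \citep{cd}. Proposition~\ref{prop:free} uses the Hellinger analysis of Bayesian mixtures, as in \citet{foster}, and the lower bounds use change of measure, as in \citet{kaufmann}.

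\section{Conclusions}

Model-based RL can improve monotonically to a local maximum without any assumed discrepancy bound. Monotonicity needs no accurate model, and local optimality needs one approximately correct model in the class. For $\chi^2$ neighborhoods the resulting sample complexity is optimal up to a constant when $p\le\eps$, and up to a factor $\log(1/\eps)$ for larger $p$.

Several questions remain. Algorithm~\ref{alg:meta} keeps a weight for every model, and we do not know whether a sampling or regression oracle suffices for the same rate. Our bounds limit the number of episodes spent away from local maxima, but they do not provide a stopping certificate. Finally, the lower bounds apply to learners that execute policies from $\Pi$, and the rates may differ if other policies can be executed.

\appendix

\section{Missing Proofs in Section~\ref{sec:design}}\label{app:design}

\subsection{Proof of Proposition~\ref{prop:close}}

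The first bound is immediate from the definition. Let $b=\log(1/\alpha)$. For the second, we show that any two distributions satisfy
\begin{equation}\label{eq:DKL}
D_\alpha(P,Q)\le2\,\KL(P\|Q)/b .
\end{equation}
We may assume $P\ll Q$. Then $\KL(P\|Q)=\E_Q\,\psi(w)$ with $\psi(w)=w\log w-w+1$, so it suffices to prove $\varphi\le2\psi/b$.

For $w\le1$, this follows from $\psi(w)\ge(w-1)^2/2$ and $\alpha\le1/b$. For $w=1+y\ge1$, the inequality $\log(1+y)\ge2y/(2+y)$ gives $\psi(w)\ge\frac y2\log(1+y)$. Since $\log(1+y)$ is concave and increasing, $\log(1+y)\ge\min\{\alpha y,1\}\log(1+1/\alpha)\ge b\min\{\alpha y,1\}$. As $\varphi(w)=y\min\{\alpha y,1\}$, this proves \eqref{eq:DKL}.

For the third bound, write $d=d_{1/2}(\pi,\piref)$. Let $\widetilde P$ be the episode law of the history-dependent policy that follows $\pi$ at step $t$ if $\sum_{j\le t}\kappa(S_j)\le b$, and follows $\piref$ otherwise. It can be coupled with $P^\pi$ so that the episodes agree unless $\sum_{t\le H}\kappa(S_t)>b$. That event implies $\sum_{t\le H}\kappa(S_t)^{1/2}>\sqrt b$, so Markov's inequality gives $\TV(P^\pi,\widetilde P)\le d/\sqrt b$. By the chain rule and the same coupling,
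\[
\KL(\widetilde P\|P^{\piref})=\E_{P^\pi}\sum_{t\le H}\kappa(S_t)\,\mathbf 1\Big\{\sum_{j\le t}\kappa(S_j)\le b\Big\}\le\sqrt b\,d ,
\]
because every counted term has $\kappa(S_t)\le b$. Lemma~\ref{lem:lip} and \eqref{eq:DKL} now give $D_\alpha(\pi,\piref)\le4d/\sqrt b+2d/\sqrt b$. \qed

\subsection{Proof of Proposition~\ref{prop:err}}

(a) Let $\xi$ be the supremum in the statement, and let $\nu_\pi=P^{\pi,M}-P^{\pi,M^\star}$. By \eqref{eq:D}, $D_\alpha^M=1+\E_{P^{\piref,M}}[\varphi(w)-w]$, and $|\varphi(w)-w|\le1+w$. The signed measure $w\cdot\nu_{\piref}$ is a restriction of $\nu_\pi$. Hence
\[
|D^M_\alpha-D^{M^\star}_\alpha|\le\int(1+w)\,d|\nu_{\piref}|\le2\xi+2\xi .
\]
Each of the two values in \eqref{eq:intro} changes by at most $\xi$, so the total change is at most $10\xi$.

(b) Let $M^\star=M_{\phi^\star}$ and $\|\phi-\phi^\star\|\le\zeta$. In a deterministic model the episode is a one-to-one function of $\omega=(S_0,H,A_0,\dots,A_H)$, so $D_\alpha$ can be computed from the laws of $\omega$. Start the two models at the same state and apply the same actions. The distance $e_t$ between their states satisfies $e_0=0$ and $e_{t+1}\le\Lambda(e_t+\zeta)$, so $e_t\le2\Lambda^t\zeta$.

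Fix an integer $h\ge1$ and a policy in $\Pi$, and couple the actions maximally at each step. Then $H<h$ and the two copies of $\omega$ agree, except with probability at most
\[
\gamma^h+\sum_{t<h}2\Lambda^{t+1}\zeta\le\beta:=\gamma^h+4\Lambda^h\zeta .
\]
The two values therefore differ by at most $\beta+2\Lambda^h\zeta\le2\beta$. By Lemma~\ref{lem:lip}, the two discrepancies differ by at most $4\beta+4\beta/\alpha\le6\beta/\alpha$. Thus $\err_\alpha(M_\phi)\le4\beta+12\beta/\alpha\le14\beta/\alpha$.

Take $h=\lceil(1-\gamma)^{-1}\log(112/(\alpha\eps))\rceil$ and $\zeta=\alpha\eps/(448\Lambda^h)$. Then $\beta\le\alpha\eps/56$, and the error is at most $\eps/4$. The unit ball has a $\zeta$-net of size at most $(3/\zeta)^m$. \qed

\subsection{Proof of Corollary~\ref{cor:limit}}

In stage $j=1,2,\dots$, run the algorithm of Theorem~\ref{thm:main} with $\alpha_j=\eps_j=2^{-j}$, failure probability $p2^{-j}$, and the uniform prior on the given finite set. Start from the last policy of the previous stage, and stop once the number of episodes exceeds \eqref{eq:main}. With probability at least $1-p$, the whole run is monotone and every stage $j$ executes a policy $\hat\pi_j$ with
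\[
V^\pi\le V^{\hat\pi_j}+2D_{\alpha_j}(\pi,\hat\pi_j)+\eps_j\quad\text{for all }\pi\in\Pi .
\]
Along a subsequence, $P^{\hat\pi_j}\to P^{\bar\pi}$ in total variation for some $\bar\pi\in\Pi$. By monotonicity, the entire sequence of values converges to $V^{\bar\pi}$.

Fix $\pi$ and $\alpha$. For large $j$ we have $D_{\alpha_j}\le D_\alpha$, so Lemma~\ref{lem:lip} gives $V^\pi\le V^{\bar\pi}+2D_\alpha(\pi,\bar\pi)$. As $\alpha\to0$, dominated convergence in \eqref{eq:D} shows that $D_\alpha(\pi,\bar\pi)$ tends to the singular mass of $P^\pi$ with respect to $P^{\bar\pi}$. This mass is zero when $P^\pi\ll P^{\bar\pi}$. By Proposition~\ref{prop:close}, it is also zero whenever one of the three distances is finite. \qed

\subsection{Proof of Corollary~\ref{cor:sosp}}

We use two pairs of parameters, $(\alpha_1,\eps_1)=(1/2,\eps^2)$ and $(\alpha_2,\eps_2)=(\sqrt\eps/2,\eps^{3/2})$. A model makes its proposal for the first pair at which it has one, and abstains if it has none. The proof of Theorem~\ref{thm:main} gives \eqref{C1} with $\eta=\eps^2/4$, and \eqref{C2} for $M^\star$ with $g=\alpha_i\eps_i/4=\eps^2/8$. By Theorem~\ref{thm:meta}, inequality \eqref{eq:stable} holds for both pairs in all but the stated number of episodes. Let $\theta$ be a parameter at which it does.

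Let $\|\theta'-\theta\|=\rho$, and let $x,y$ be the densities of $P^{\pi_{\theta'}},P^{\pi_\theta}$ with respect to a measure that does not depend on the parameter. The derivative of the fourth root of a density is one quarter of that root times the score. By \eqref{eq:score} and Minkowski's integral inequality,
\[
\zeta:=\|x^{1/4}-y^{1/4}\|_{L^4}\le\Lambda\rho/4 .
\]
Put $z=(x/y)^{1/4}$, so that $\int y\,(z-1)^4=\zeta^4$. If $z\le2$, then $|z^4-1|\le15|z-1|$. If $z>2$, then $z^4-1\le16(z-1)^4$. Use the quadratic branch of $D_\alpha$ in the first case and the linear branch in the second. With Cauchy--Schwarz,
\[
D_\alpha(\pi_{\theta'},\pi_\theta)\le225\,\alpha\zeta^2+16\,\zeta^4=O(\alpha\rho^2+\rho^4),
\]
where the constants here and below depend on $\Lambda$.

Take a step of length $\rho=\eps$ along the gradient. Inequality \eqref{eq:stable} for the first pair gives $\eps\|\nabla V(\theta)\|-\Lambda\eps^2/2\le O(\eps^2)$. Next, take a step of length $\rho=\sqrt\eps$ along a top eigenvector of the Hessian, with the sign that makes the first-order term nonnegative. The second pair gives $\eps\,\lambda_{\max}/2-\Lambda\eps^{3/2}/6\le O(\eps^{3/2})$. These are the two claims. \qed

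\section{Missing Proofs in Section~\ref{sec:minimax}}\label{app:minimax}

In both constructions, the first transition leads to one of two absorbing states, \emph{good} or \emph{bad}. The reward is $1$ in the good state and $0$ elsewhere, and all policies act identically in the absorbing states. Thus $V^{\pi,M}=\gamma\Pr[S_1=\text{good}]$, and the three distances depend only on the first step. We reveal $S_1$ even when $H=0$, which can only help the learner. Note that $1/(32L)>\eps$.

\subsection{Proof of Proposition~\ref{prop:lower}(a)}

\paragraph{The instance.} The initial state $s$ is uniform on $\{1,\dots,L\}$. There are two actions, \emph{old} and \emph{new}, and models $M_1,\dots,M_{L+1}$. The old action leads to the good state with probability $7/8$. In $M_i$, the new action does so with probability $1$ if $s<i$, and with probability $1/2$ if $s\ge i$. The policies are $\pi^0,\dots,\pi^L$, where $\pi^a$ takes the new action at $s$ with probability
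\[
\pi^a(s)=\alpha^{\max\{s-a,\,0\}} .
\]
The initial policy is $\pi^0$. The values are
\begin{equation}\label{eq:chain}
V^{\pi^a,M_i}=\frac{7\gamma}8+\frac\gamma{8L}\Big(\sum_{s<i}\pi^a(s)-3\sum_{s\ge i}\pi^a(s)\Big).
\end{equation}
For $a<b$, the difference $\pi^b(s)-\pi^a(s)$ lies in $[0,1]$. It is zero for $s\le a$ and at least $1/2$ for $a<s\le b$.

\paragraph{Consecutive policies are close.} At $s=a+k$ with $k\ge1$, the policies $\pi^{a+1}$ and $\pi^a$ take the new action with probabilities $\alpha^{k-1}$ and $\alpha^k$. The $\chi^2$-divergence and the KL divergence at this state are bounded by
\[
\frac{(\alpha^{k-1}-\alpha^k)^2}{\alpha^k(1-\alpha^k)}\le(1-\alpha)\alpha^{k-2}\qquad\text{and}\qquad\alpha^{k-1}\log(1/\alpha),
\]
respectively. Summing the geometric series shows that the three distances from $\pi^{a+1}$ to $\pi^a$ are at most the quantities in \eqref{eq:radii}. In $M_{L+1}$, by \eqref{eq:chain}, the value of $\pi^{a+1}$ exceeds that of $\pi^a$ by at least $\gamma/(16L)\ge1/(32L)>\eps$. So in this model only $\pi^L$ is a $(\delta,\eps)$-local maximum, and any decrease of the index loses more than $\eps$.

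\paragraph{Every move is harmful in many models.} Call a move from index $a$ to index $b$ \emph{risky for $i$} if
\[
a<i\le b\quad\text{and}\quad i-1-a\le b-i+1 .
\]
By \eqref{eq:chain}, such a move changes the value in $M_i$ by at most
\[
\frac\gamma{8L}\Big((i-1-a)-\frac32(b-i+1)\Big)\le-\frac\gamma{16L}<-\eps .
\]
A move from $a$ to $b>a$ is risky for at least half of the indices $i\in(a,b]$.

Consider a learner that succeeds within $n$ episodes with probability at least $1-p$ in each model. Let $\mathbb P_i$ be the law of its run in $M_i$, and let $a_t$ be the index of $\pi^{(t)}$. For $i\le L$, let $E_i$ be the event that an index at least $i$ is chosen by time $n$, and that the first move to such an index is risky for $i$. Then $\mathbb P_i(E_i)\le p$. A successful run in $M_{L+1}$ has nondecreasing indices that go from $0$ to $L$, so at least $L/2$ of the events $E_i$ occur on it. Hence
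\begin{equation}\label{eq:many}
\sum_{i=1}^L\mathbb P_{L+1}(E_i)\ge(1-p)L/2 .
\end{equation}

\paragraph{Change of measure.} Stop the run as soon as an index at least $i$ is chosen, before that policy is executed, or else at time $n$. The stopped run determines $E_i$. Let $I_i$ be the KL divergence from its law in $M_{L+1}$ to its law in $M_i$. The two models differ only when the new action is taken at a state $s\ge i$, and each such transition contributes $\log2$. By the chain rule,
\[
I_i\le\log2\cdot\E_{L+1}\sum_{t<n}\mathbf 1\{a_t<i\}\,\frac1L\sum_{s\ge i}\alpha^{s-a_t}.
\]
On summing over $i$, the state $s=a_t+k$ is counted $k$ times. Therefore
\[
\sum_{i=1}^LI_i\le\frac{n\log2}L\sum_{k\ge1}k\alpha^k\le\frac{4\alpha n\log2}L .
\]
On the other hand, Lemma~\ref{lem:standard}, inequality \eqref{eq:many} and $p\le1/16$ give
\[
\sum_{i=1}^LI_i\ge\frac{(1-p)L}2\log\frac1p-L\log2\ge\frac7{32}L\log\frac1p .
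\]
Since $128\log2/7<13$, the claim follows. \qed

\subsection{Proof of Proposition~\ref{prop:lower}(b)}

\paragraph{The instance.} The initial state is a decision state with probability $1/L$, and the bad state otherwise. The actions are the vectors $x\in\{0,1\}^N$. In model $M_j$, $j=1,\dots,N$, action $x$ at the decision state leads to the good state with probability $(1+x_j)/2$. Let $\nu$ be the product of $N$ Bernoulli$(\alpha)$ laws. At the decision state, the policies are
\[
\pi^j=\tfrac12\,\nu+\tfrac12\,\nu(\,\cdot\mid x_j=1),\qquad j=1,\dots,N,
\]
and the initial policy is $\pi^1$.

We have $\pi^j(x)/\pi^i(x)=(1+x_j/\alpha)/(1+x_i/\alpha)\le1+1/\alpha$. So at the decision state the $\chi^2$-divergence is at most $1/\alpha$, and the KL divergence is at most $\log(1+1/\alpha)\le2\log(1/\alpha)$. Any two policies are therefore within the distances \eqref{eq:radii}. The probability that $x_j=1$ is $(1+\alpha)/2$ under $\pi^j$, and $\alpha$ under $\pi^i$ for $i\ne j$. Hence
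\[
V^{\pi^j,M_j}-V^{\pi^i,M_j}=\frac{\gamma(1-\alpha)}{4L}>\eps ,
\]
and $\pi^j$ is the only $(\delta,\eps)$-local maximum in $M_j$.

\paragraph{Change of measure.} Let $M_0$ be an auxiliary model in which every action at the decision state leads to the good state with probability $1/2$. Let $E_j$ be the event that $\pi^j$ is among $\pi^{(0)},\dots,\pi^{(n)}$. Then $\mathbb P_j(E_j)\ge1-p$ for all $j$, and some $j$ has $\mathbb P_0(E_j)\le(n+1)/N$.

For this $j$, stop the run when $\pi^j$ is first chosen, or else at time $n$. Each earlier episode takes an action with $x_j=1$ at the decision state with probability $\alpha/L$. So the KL divergence from the stopped law in $M_j$ to the stopped law in $M_0$ is at most $n\alpha\log2/L$. If $n+1\le\sqrt N$, then Lemma~\ref{lem:standard} and $N\ge16$ give
\[
\frac{n\alpha\log2}L\ge\frac{15}{32}\log N-\log2\ge\frac7{32}\log N,
\]
so $n\ge L\log N/(4\alpha)$. Otherwise,
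\[
n+1>\sqrt N\ge(L/\alpha)\,N^{1/4}\ge(L/\alpha)\big(1+\tfrac14\log N\big),
\]
and the same bound follows. \qed

\subsection{Proof of Proposition~\ref{prop:free}}

The lower bound is Proposition~\ref{prop:lower}(b) with $\alpha=1/(L\delta)$, because $(L^2\delta)^4\le\eps^{-8}$.

For the upper bound, fix $\alpha,\eps$ and let $g=\alpha\eps/4$. Ignore the initial episode. Let $\mu_t$ be the posterior on $\cM$ under the uniform prior, and execute a policy $\pi^{(t)}$ that maximizes $\sum_M\mu_t(M)V^{\pi,M}$ to within $\eps/4$. Let $y_t^M$ be the density of $P^{\pi^{(t)},M}$, and let $\hat y_t=\sum_M\mu_t(M)y_t^M$.

Suppose $\pi^{(t)}$ violates \eqref{eq:stable}, with witness $\pi$, and let $B$ be the bet \eqref{eq:bet} for this pair. Averaging the first inequality of Lemma~\ref{lem:bet} over $\mu_t$ gives $\int B\,\hat y_t\le1$. As in \eqref{eq:power}, $\int y_t^{M^\star}/B\le e^{-g}$. By Cauchy--Schwarz,
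\[
\int\sqrt{\hat y_t\,y_t^{M^\star}}\le e^{-g/2}.
\]
In every other episode this integral is at most $1$. If $n_t$ counts the violations in episodes $1,\dots,t$, it follows that
\[
X_t=e^{gn_t/2}\prod_{j=1}^t\sqrt{\hat y_j(\tau_j)/y_j^{M^\star}(\tau_j)}
\]
is a nonnegative supermartingale with $X_0=1$. By Bayes' rule, $\prod_j\hat y_j(\tau_j)=|\cM|^{-1}\sum_M\prod_jy_j^M(\tau_j)$, so $X_t\ge e^{gn_t/2}/\sqrt N$. Ville's inequality gives $n_t\le(\log N+2\log(1/p))/g$ for all $t$, with probability at least $1-p$. Now choose the parameters as in Corollary~\ref{cor:local}. \qed

\section{Toolbox}

The first lemma collects two classical facts: Ville's inequality, and a consequence of the data-processing inequality for KL divergence.

\begin{lemma}\label{lem:standard}
If $(X_t)$ is a nonnegative supermartingale with $X_0=1$, then $\Pr[\sup_tX_t\ge a]\le1/a$ for all $a>0$. For any distributions $P,Q$ and any event $E$,
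\[
\KL(P\|Q)\ge P(E)\log\frac1{Q(E)}-\log2 .
\]
\end{lemma}

\begin{lemma}\label{lem:lip}
For $\alpha\in(0,1/2]$,
\[
|D_\alpha(P,Q)-D_\alpha(P',Q')|\le4\,\TV(P,P')+\frac4\alpha\,\TV(Q,Q').
\]
\end{lemma}

\begin{proof}
The integrand $F(x,y)=\min\{\alpha(x-y)^2/y,|x-y|\}$ is continuous on $[0,\infty)^2$ and piecewise smooth. Where the linear branch is active, its partial derivatives have absolute value $1$. Where the quadratic branch is active, $w=x/y\in[0,1+1/\alpha]$, and so
\[
|\partial_xF|=2\alpha|w-1|\le2,\qquad|\partial_yF|=\alpha|1-w^2|\le2+1/\alpha\le2/\alpha .
\]
Thus $F$ is $2$-Lipschitz in $x$ and $(2/\alpha)$-Lipschitz in $y$. Integrate, using that the $L^1$ distance between densities is twice the total variation.
\end{proof}

\end{document}
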